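# The Limits of Reward Identification from Domain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For deterministic maximum entropy MDPs, Kim et al. (2021) showed that reward identifiability can be read off a strongly connected domain graph in linear time. We determine how far such a test extends to stochastic dynamics. Given a strongly connected, aperiodic domain graph on $n$ states and a horizon of at least $n^2$, we ask whether every transition kernel with that graph identifies the reward. If each action has at most two outcomes and each state has a deterministic action, there is still a linear-time test. Without the second condition, the unidentifiable kernels can form an isomorphic copy of any set defined by integer polynomial equations and strict inequalities. The question is then complete for the universal theory of the reals. Using the recent Diophantine definition of $\mathbb Z$ in $\mathbb Q$, we show that the same question for rational kernels is undecidable, even when all but a fixed number of state-action pairs are deterministic. Finally, there are graphs on which every kernel is identifiable, yet a kernel with all nonzero probabilities at least $1/18$ requires $2^{2^{\Omega(n)}}$ demonstrations at horizon $n^2$.

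## 1. Introduction

Inverse Reinforcement Learning (IRL) explains observed decisions by a reward function. The explanation can be trusted only if the reward is identifiable, so an experimenter would like to build identifiability into the environment. At the design stage she usually knows which outcomes each action can have. Their probabilities, such as the chance that an animal slips on a ramp, are measured later. She therefore needs a guarantee that holds whatever those probabilities turn out to be.

Kim et al. (2021) introduced the *domain graph*, which records exactly the information available at that stage. For deterministic maximum entropy (MaxEnt) models with a strongly connected domain graph, they proved that long demonstrations determine the reward up to a constant if and only if the graph is aperiodic. Their test also applies to a stochastic model once it is known to be weakly identifiable, and they asked when that holds. Cao et al. (2021) and Shehab et al. (2024) gave linear algebraic answers for one numerically specified kernel. These do not say which graphs guarantee identifiability.

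We call a graph *certifying* if every kernel on it is identifiable, and we classify the difficulty of recognizing such graphs. In the table, graphs are strongly connected and aperiodic, $b$ is the largest number of outcomes of an action, and $k$ is the number of states with no deterministic action.

| Graphs | Is every kernel identifiable at long horizons? |
|---|---|
| $b=1$ | always (Kim et al., 2021) |
| $b\le2$, $k=0$ | linear time (Theorem 1) |
| $b\le2$, $k$ bounded | polynomial time (Theorem 2) |
| $b\le3$, $k$ bounded | coNP-complete (Theorem 2) |
| $b\le2$, $k$ unbounded | $\forall\mathbb R$-complete (Corollary 1) |
| $b\le2$, $k\le k_0$ for a suitable constant $k_0$, rational kernels only | undecidable (Theorem 4) |

The last two rows come from a universality theorem for the set of unidentifiable kernels (Theorem 3). The last row also uses a theorem of Bhargava and Burungale (2026). The same construction shows that the worst-case number of demonstrations on a certifying graph is doubly exponential (Theorem 5).

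## 2. Preliminaries

A domain has a set $\mathcal X$ of $n\ge2$ states, a finite action set $\mathcal A$ containing an action $0$, a kernel $P$, one initial state $x_0$, and a discount $\gamma\in(0,1]$. We write $P_a$ for the matrix with entries $P(y|x,a)$. Rewards are arbitrary functions $r:\mathcal X\times\mathcal A\to\mathbb R$. The demonstrator chooses a time-dependent policy to maximize

$$J(\pi;r)=\mathbb E_\pi\sum_{t=0}^T\big[\gamma^t r(x_t,a_t)-\log\pi_t(a_t|x_t)\big].$$

The optimum is given by the soft Bellman recursion (Ziebart, 2010), with $V_{T+1}=0$ and

$$Q_t(\cdot,a)=\gamma^t r(\cdot,a)+P_aV_{t+1},\qquad V_t=\log\sum_a e^{Q_t(\cdot,a)},\qquad \pi_t(a|\cdot)=e^{Q_t(\cdot,a)-V_t}.\tag{1}$$

Let $p_r$ be the resulting trajectory distribution. The observer knows everything except $r$.

Following Kim et al. (2021), the model is **strongly identifiable** if $p_r=p_{\hat r}$ forces $\hat r-r$ to be constant. It is **weakly identifiable** if $p_r=p_{\hat r}$ forces $\sum_t\gamma^t(\hat r-r)(x_t,a_t)$ to be constant over feasible trajectories. The converse implications always hold for MaxEnt models.

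Let $S(x,a)$ be the support of $P(\cdot|x,a)$. The **domain graph** $G$ has vertex set $\mathcal X\times\mathcal A$. Its edge set $E$ contains $(x,a)\to(y,a')$ whenever $y\in S(x,a)$. We specify $G$ by listing the supports, and write $\mathcal K(G)$ for the set of kernels with exactly those supports.

**Standing assumptions.** Throughout, $G$ is *primitive*, meaning strongly connected and aperiodic, and $T\ge n^2$. By Wielandt's bound (1950), every state is then reachable at every time $t\ge T_0:=(n-1)^2+1$. Note that $T-T_0\ge n$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of integer polynomial equations. The class $\forall\mathbb R$ consists of their complements, and it contains coNP. All proofs are in the Appendix.

## 3. Certifying Graphs

**Definition 1. (Certifying Graphs)** *The **exceptional set** $\mathcal B(G)$ consists of the kernels in $\mathcal K(G)$ whose model is not strongly identifiable. The graph is **certifying** if $\mathcal B(G)$ is empty. It is **$\mathbb Q$-certifying** if $\mathcal B(G)$ contains no kernel whose entries are all rational.*

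The rational version asks about all kernels that can be entered into a simulator as exact fractions. We study both versions through the following obstruction.

**Definition 2. (Hidden Modes)** *A **hidden mode** of $P$ is a number $\lambda\in\mathbb C$ together with a nonconstant function $f:\mathcal X\to\mathbb C$ such that $P_af=\lambda f$ for every action $a$.*

In words, the expected future values of $f$ do not depend on what the agent does. Adding $\operatorname{Re}f$ to the reward therefore changes no decision.

**Proposition 1.** *Every hidden mode of $P\in\mathcal K(G)$ has $|\lambda|<1$, and the following are equivalent.*

1. *The model is strongly identifiable.*
2. *The model is weakly identifiable.*
3. *$P$ has no hidden mode.*
4. *Only constant functions $h$ satisfy $(P_a-P_0)P_0^{\,j}h=0$ for all $a$ and all $0\le j<n$.*

This is the eigenvector test of Hautus (1969) adapted to rewards. Condition 4 is a rank condition of the kind found by Cao et al. (2021) and Shehab et al. (2024). The proposition shows that $\mathcal B(G)$ does not depend on $\gamma$, $x_0$ or $T\ge n^2$. It also shows that our results apply equally to weak and strong identifiability.

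**Example 1.** Take states $z,u,v$ and two actions, with $S(z,0)=\{z\}$, $S(z,1)=\{u,v\}$, $S(u,a)=\{v\}$ and $S(v,a)=\{u,z\}$. Put $p=P(u|z,1)$. Up to scaling, a hidden mode has values $(0,1,\lambda)$ with $\lambda=-p/(1-p)$. Hence $\mathcal B(G)$ is the curve

$$P(u|v,0)=P(u|v,1)=p^2/(1-p)^2.$$

The periodicity obstruction of Kim et al. is a common eigenfunction with $|\lambda|=1$. In Example 1 the self-loop excludes that possibility, but a damped oscillation survives.

## 4. Graphs with Few Slippery States

**Definition 3.** *The **branching** of $G$ is $\max_{x,a}|S(x,a)|$. A state is **slippery** if it has no deterministic action. A **balanced signing** is a function $\mathcal X\to\{-1,0,1\}$, not identically zero, that on each support either vanishes or takes both signs.*

When the branching is at most two, balanced signings can be found by graph search.

> **Algorithm 1** Certification test for branching at most two and no slippery states
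>
> 1. Build an undirected graph on $\mathcal X$ with an edge for each two-element support and a loop for each one-element support.
> 2. Try to two-color each connected component.
> 3. **Return** True if no component is bipartite.

**Theorem 1. (Certification Condition)** *Let $G$ have no slippery states.*

- *(Criterion) $G$ is certifying if and only if it has no balanced signing. The same criterion decides whether it is $\mathbb Q$-certifying.*
- *(Efficiency) If the branching is at most two, Algorithm 1 decides this in time $O(|E|)$.*

A hidden mode is multiplied by $\lambda$ along each deterministic transition, so it vanishes on deterministic cycles. For $\lambda\neq0$, it is therefore determined by its values on the slippery states. This also handles a bounded number of them.

**Theorem 2.** *Fix $k\ge0$, and consider deciding whether a graph with at most $k$ slippery states is certifying.*

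- *(Two outcomes) For branching at most two, the problem is in P.*
- *(More outcomes) In general it is coNP-complete. Hardness holds with two actions and branching three.*

## 5. General Domain Graphs

### 5.1. Universality

A *polynomial system of size $L$* is a list of conditions $g=0$ and $g>0$. The polynomials are computed from the unknowns and the constant $1$ by gates $+,-,\times$, and there are $L$ unknowns, gates and conditions in total.

**Theorem 3. (Universality)** *Given a polynomial system of size $L$ with real solution set $W$, one can construct in polynomial time a primitive domain graph $G$ with two actions, branching two and $O(L)$ states, for which there is a bijection*

$$\Phi:W\to\mathcal B(G).$$

*Both $\Phi$ and $\Phi^{-1}$ are given by rational functions over $\mathbb Q$ whose denominators do not vanish on their domains. Moreover, $\mathcal B(G)$ has measure zero in $\mathcal K(G)$.*

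In particular, $\Phi$ is a homeomorphism that matches rational points with rational kernels. The system $y^2=2,\ y>0$ gives a graph with exactly one unidentifiable kernel, and that kernel is irrational.

The difficulty is that a graph contains no numbers. It cannot prescribe a probability or require two probabilities to agree. We instead view a hidden mode as a drawing of the states in the complex plane. A support $S(x,a)=\{u,v\}$ says that $\lambda f(x)$ lies between $f(u)$ and $f(v)$. One gadget forces $\lambda$ to be purely imaginary, which supplies two coordinate axes. Crossings of segments between these axes then perform addition and multiplication. Finally, this arithmetic is used to force $\lambda^2=-1/2$, so that no extra parameter remains.

### 5.2. Hardness of Certification

**Corollary 1.** *Consider deciding whether a primitive domain graph is certifying.*

- *(Completeness) The problem is $\forall\mathbb R$-complete.*
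- *(Running time) It can be solved in time $2^{O(|E|)}$. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(|E|)}$.*

*Both lower bounds hold for graphs with two actions and branching two on which almost every kernel is identifiable.*

Thus, unless $\mathrm{NP}=\exists\mathbb R$, the non-certifying graphs are not characterized by any short, efficiently checkable obstruction, such as a period or a balanced signing.

### 5.3. Rational Kernels

Hilbert's tenth problem over $\mathbb Q$ asks whether a given integer polynomial has a rational zero. A recent preprint shows that it is undecidable (OpenAI, 2026). We use the following stronger result, also from a recent preprint.

**Fact 1. (Bhargava and Burungale, 2026, Theorem A)** *The set $\mathbb Z$ is a coordinate projection of the set of rational solutions of a finite system of polynomial equations over $\mathbb Q$.*

**Theorem 4. (Undecidability)**

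- *(Equivalence) Deciding that a primitive graph is not $\mathbb Q$-certifying is many-one equivalent to Hilbert's tenth problem over $\mathbb Q$.*
- *(Bounded randomness) By Fact 1, there is a computable sequence $G_1,G_2,\dots$ of primitive graphs with two actions and branching two for which $\{N:G_N\text{ is }\mathbb Q\text{-certifying}\}$ is undecidable. The graphs differ only in the length of one deterministic corridor, so they all have the same number $k_0$ of stochastic state-action pairs.*

Fact 1 is used only for the second part. On the same graphs $G_N$, certification for all real kernels takes polynomial time by Theorem 2, and so does testing any one rational kernel by Proposition 1. It follows that, when $G_N$ has a rational exceptional kernel, no computable function of $N$ bounds the number of digits needed to write one down.

### 5.4. The Number of Demonstrations

A certifying graph guarantees that the reward can be recovered from unlimited data. We now ask how much data is needed.

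**Definition 4.** *Rewards $r,\hat r$ with values in $[-1,1]$ are **separated** if $\max(\hat r-r)-\min(\hat r-r)\ge1$. Let $N^*(P,\gamma,T)$ be the least $N$ such that every separated pair can be distinguished from $N$ independent trajectories, with error at most $1/3$ under each reward.*

**Theorem 5. (Sample Complexity)** *Consider certifying graphs with two actions and branching at most two, and kernels on them whose nonzero probabilities are at least $1/18$.*

- *(Lower bound) For every $m\ge1$ there is such a graph with $n=O(m)$ states, and such a kernel with rational entries, for which $N^*\ge 2^{2^m}/(36T)$ for all $\gamma$ and $T$.*
- *(Upper bound) If $\gamma=1$ and $T=n^2$, every such kernel has $N^*\le2^{2^{O(n)}}$. Every deterministic one has $N^*\le2^{\mathrm{poly}(n)}$.*

For $\gamma=1$ and $T=n^2$, the worst case is therefore $2^{2^{\Theta(n)}}$. Rarely visited states cannot explain this, because every feasible trajectory has probability at least $2^{-\mathrm{poly}(n)}$. The cause is a function that is extremely close to being a hidden mode. The entries of the hard kernel have exponentially many digits.

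## 6. Related Work

**Reward identification.** The closest works are Kim et al. (2021), Cao et al. (2021) and Shehab et al. (2024). The first gives graph criteria under weak identifiability, which it proves for deterministic dynamics. The other two treat a specified stochastic kernel. To our knowledge, no complexity lower bound was known for identification over all kernels on a graph. The sample lower bounds of Komanduru and Honorio (2021) and Metelli et al. (2023) concern rewards compatible with an expert under estimated dynamics, and are polynomial in their problem parameters.

**Structured systems.** Certification resembles strong structural controllability, which asks for controllability of every system with a given zero pattern. That property has a linear-time test (Weber et al., 2014). Our entries must also be positive with unit row sums. Sign constraints are studied by Tsatsomeros (1998) and Mousavi et al. (2019). Balanced signings and their hardness come from the theory of L-matrices (Klee et al., 1984), and the hardness part of Theorem 2 adapts that idea.

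Zubia and Jansen (2026) prove that a different question, identifiability of a hidden Markov model within a family, is $\forall\mathbb R$-complete when entries may share parameters. For rectangular families they prove coNP-hardness. Our inputs contain neither shared parameters nor numerical constants.

**Universality.** Drawing an eigenvector of a stochastic matrix in the plane goes back to Dmitriev and Dynkin (1946). Arithmetic by incidences goes back to von Staudt and underlies the universality theorem of Mnëv (1988). For point configurations, Sturmfels (1987) made the connection to Hilbert's tenth problem over $\mathbb Q$, and Goodman et al. (1989) obtained doubly exponential precision by repeated squaring. We borrow these ideas. Our contribution is a domain graph that forces every hidden mode to be such a configuration, with no degenerate solutions or extra parameters.

## 7. Discussion and future work

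For a designer of primitive environments with at most two outcomes per action, the advice is to give every state a deterministic action and run Algorithm 1. If it accepts, the model is identifiable whatever the remaining probabilities are. For unrestricted graphs no comparably efficient exact test exists unless $\mathrm P=\exists\mathbb R$, and even a positive answer can come with a doubly exponential need for data.

Our lower bounds are worst-case statements, and the exceptional sets we construct have measure zero. They do not show that a randomly chosen kernel is hard. Two questions remain. How small can $k_0$ be in Theorem 4? Does universality persist for planar mazes in which every move can be reversed?

## Appendix

We write $B=P_0$ for the matrix of action $0$, and $\|\cdot\|$ for the maximum norm.

### A. Proof of Proposition 1

The average of the matrices $P_a$ is a primitive stochastic matrix. By the Perron–Frobenius theorem, its nonconstant eigenvectors have $|\lambda|<1$. This covers every hidden mode.

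**1 ⇒ 2.** This is immediate from the definitions.

**2 ⇒ 3.** Suppose $(\lambda,f)$ is a hidden mode. Define

$$c_{T+1}=0,\qquad c_t=\gamma^t+\lambda c_{t+1},\qquad H_t=\operatorname{Re}(c_tf).\tag{2}$$

By backward induction in (1), adding $\operatorname{Re}f(x)$ to the reward adds $H_t(x)$ to both $Q_t(x,a)$ and $V_t(x)$. The policy is unchanged. The same holds for $\operatorname{Im}f$, by using the mode $(\lambda,-if)$.

Weak identifiability now makes $\sum_t\gamma^tf(x_t)$ constant over feasible trajectories. Every state $x$ is reachable at time $T-1$. Varying the last transition shows that $f$ takes a single value on the successors of $x$, and this value must be $\lambda f(x)$. Following a closed walk through $x$ gives $f(x)=\lambda^\ell f(x)$ for some $\ell\ge1$. Hence $f=0$, a contradiction.

**3 ⇒ 4.** Let $U$ be the complex solution space of the equations in condition 4. It contains the constants, and it is $B$-invariant by the Cayley–Hamilton theorem. If it contains anything else, $B$ has an eigenvector on $U/\mathbb C\mathbf 1$. So there is a nonconstant $g$ with

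$$P_ag=\lambda g+\kappa\mathbf 1\quad\text{for all }a.\tag{3}$$

If $\lambda\ne1$, then $g+\frac{\kappa}{\lambda-1}\mathbf 1$ is a hidden mode. If $\lambda=1$, then $B^jg=g+j\kappa\mathbf 1$ is bounded in $j$, so $\kappa=0$ and $g$ is a hidden mode.

**4 ⇒ 1.** For two rewards put $\delta=\hat r-r$ and $D_t=\hat V_t-V_t$. By (1),

$$\log\hat\pi_t(a|\cdot)-\log\pi_t(a|\cdot)=\gamma^t\delta(\cdot,a)+P_aD_{t+1}-D_t.\tag{4}$$

If $p_r=p_{\hat r}$, the left side vanishes for $T_0\le t\le T$. Taking $t=T$ shows that $\delta(\cdot,a)=h$ does not depend on $a$. For $1\le i\le n$ we then obtain

$$D_{T+1-i}=\sum_{j<i}\gamma^{T+1-i+j}B^jh,\qquad (P_a-B)D_{T+1-i}=0.$$

Induction on $i$ gives $(P_a-B)B^jh=0$ for all $j<n$. So $h$ is constant. ∎

### B. Proofs of Theorems 1 and 2

**Modes with $\lambda=0$.** If $(0,f)$ is a hidden mode, one of $\operatorname{Re}f$ and $\operatorname{Im}f$ is nonzero, and its sign is a balanced signing. Conversely, let $\sigma$ be a balanced signing. It is nonconstant, because every state lies in some support. On each support we can choose positive rational probabilities under which $\sigma$ has mean zero. This gives a rational kernel with hidden mode $(0,\sigma)$.

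**Modes with $\lambda\ne0$.** Fix a deterministic action at each non-slippery state, and follow these actions from $x$. Each step multiplies $f$ by $\lambda$. If the walk enters a cycle, then $0<|\lambda|<1$ forces $f(x)=0$. Otherwise the walk reaches a slippery state $s(x)$ after $d(x)\le n$ steps, where $d(x)=0$ if $x$ is slippery. In that case

$$f(x)=\lambda^{n-d(x)}g_{s(x)},\qquad\text{where } g_s=\lambda^{-n}f(s).\tag{5}$$

**Proof of Theorem 1.** With no slippery states, $\lambda\ne0$ forces $f=0$. The criterion follows from the case $\lambda=0$ and Proposition 1.

For branching at most two, a signing is balanced exactly when it is nonzero and satisfies $\sigma(u)=-\sigma(v)$ on every edge and loop built by Algorithm 1. Such a signing exists exactly when some component is bipartite. Graph search decides this in linear time. ∎

**Upper bounds in Theorem 2.** The rows of a kernel can be chosen independently. So a pair $(\lambda,f)$ with $f$ nonconstant is a hidden mode of some kernel on $G$ exactly when, for each $(x,a)$, zero is a strictly positive combination of the vectors

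$$w_y=f(y)-\lambda f(x)\in\mathbb R^2,\qquad y\in S(x,a).$$

By Stiemke's lemma, this holds exactly when every $\omega\in\mathbb R^2$ with all $\langle\omega,w_y\rangle\ge0$ has all $\langle\omega,w_y\rangle=0$.

Substitute (5), with $f(x)=0$ at states whose walk enters a cycle. The existence of a mode with $\lambda\neq0$ becomes a first-order sentence in at most $2k+4$ real variables. It has polynomially many polynomials, of degree $O(n)$ and with $O(n)$-bit coefficients. For a fixed number of variables, such sentences are decidable in polynomial time (Renegar, 1992).

It remains to exclude balanced signings. This is in coNP in general, and Algorithm 1 does it for branching at most two.

**Hubs.** The next gadget is used here and in Appendix C. A *hub* for sets of states $Y_1,\dots,Y_m$ consists of new states $z_0,\dots,z_m$ with

$$S(z_j,0)=\{z_{j+1\bmod(m+1)}\},\qquad S(z_0,1)=\{z_0\},\qquad S(z_j,1)=Y_j\quad(j\ge1).$$

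**Hardness in Theorem 2.** Two-colorability of 3-uniform hypergraphs is NP-complete (Lovász, 1973). Given one with vertices $v_1,\dots,v_s$, create states $v_i$ and $\bar v_i$ whose actions all lead to $z_0$. Add a hub for the hyperedges, the pairs $\{v_i,\bar v_i\}$, and the triples $\{v_i,\bar v_i,v_{i+1}\}$, with indices modulo $s$. The graph is primitive and has no slippery states.

A balanced signing vanishes on the hub, since each hub state forms a one-element support. If it vanishes at $v_i$, it vanishes at $\bar v_i$, then at $v_{i+1}$, and so everywhere. Hence it gives every $v_i$ a nonzero sign, and these signs properly color the hypergraph. Conversely, a proper coloring extends to a balanced signing by $\sigma(\bar v_i)=-\sigma(v_i)$. Theorem 1 completes the reduction. ∎

### C. Proof of Theorem 3

We pass from polynomials to positive arithmetic, from there to planar configurations, and from there to graphs.

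#### C.1. Positive arithmetic

An *arithmetic system* has variables ranging over $(0,\infty)$ and equations of the forms $u+v=w$ and $uv=w$. Repeated variables are allowed. It has a variable $\mathsf 1$ whose value is required to be $1$. It also has variables $\mathsf2,\mathsf4,\mathsf5$ with the equations $\mathsf1+\mathsf1=\mathsf2$, $\mathsf2+\mathsf2=\mathsf4$ and $\mathsf4+\mathsf1=\mathsf5$.

**Lemma 1.** *A polynomial system of size $L$ can be converted in polynomial time into an arithmetic system of size $O(L)$. The two solution sets are in bijection by integer polynomial maps in both directions. For each condition $y>0$, some variable has the value $y$.*

*Proof.* Represent each unknown $y$ as $y^+-y^-$ and impose

$$y^-+2y^+y^-=(y^+)^2+(y^-)^2+1.$$

This says $y^-=y^2+1$ and $y^+=y^2+y+1$. So each real $y$ has exactly one representation, and both parts are positive.

Represent the constant $1$ by the pair $(2,1)$. Represent the gates $y+z$, $y-z$ and $yz$ by the pairs

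$$(y^++z^+,\ y^-+z^-),\qquad(y^++z^-,\ y^-+z^+),\qquad(y^+z^++y^-z^-,\ y^+z^-+y^-z^+).$$

Write $y=0$ as $y^+=y^-$, and write $y>0$ as $y^-+v=y^+$ with a new variable $v$. Finally, give every subexpression its own variable, and write each remaining equality $u=w$ as $\mathsf1\cdot u=w$. On the solution set, every variable is positive and is an integer polynomial in the original unknowns. ∎

#### C.2. Planar systems and their graphs

A *planar system* $\Sigma$ has finitely many named *points*. A *term* is $0$ or $\lambda^jp$, where $p$ is a point and $j\in\{0,1,2\}$. A *constraint* has the form $p\in(e,e')$ or $0\in(e,e')$, where $e,e'$ are terms. It means that the left side equals $\theta e+(1-\theta)e'$ for some *weight* $\theta\in(0,1)$. We abbreviate $p\in(e,e)$ to $p=e$.

A *realization* of $\Sigma$ is a number $\lambda$ with $-1<\lambda^2<0$, together with positions $F(p)\in\mathbb C$, not all zero, that satisfy the constraints.

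The graph $G(\Sigma)$ has two actions and the following states.

1. Each point $p$ has states $p^0,p^1,p^2,p^3$. For both actions, $S(p^j,a)=\{p^{j+1}\}$ when $j<3$, and $S(p^3,a)=\{p^0,z_0\}$. We identify the term $\lambda^jp$ with the state $p^j$, and the term $0$ with $z_0$.
2. Each constraint $p\in(e,e')$ has a state $c$, with $S(c,0)=\{p^0\}$ and $S(c,1)=\{e,e'\}$.
3. There is one hub, for the following sets: $\{p^0,p^2\}$ for each point, $\{c,p^1\}$ for each constraint in item 2, and $\{e,e'\}$ for each constraint $0\in(e,e')$.

Every state reaches the hub and is reached from it, and $z_0$ has a self-loop. So $G(\Sigma)$ is primitive. It has branching two, and its size is linear in that of $\Sigma$.

**Lemma 2.**

*(a) If $(\lambda,f)$ is a hidden mode of a kernel on $G(\Sigma)$, then $\lambda$ and $F(p)=f(p^0)$ form a realization, and*

$$f(z_j)=0,\qquad f(p^j)=\lambda^jF(p),\qquad f(c)=F(p)/\lambda,\tag{6}$$

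*where in the last formula $p$ is the left side of the constraint of $c$.*

*(b) Let $(\lambda,F)$ be a realization with $\lambda^2=-1/2$ and $F$ nowhere zero, and define $f$ by (6). Then $(\lambda,f)$ is a hidden mode of $P\in\mathcal K(G(\Sigma))$ exactly when the following hold:*

- *Both actions at each $p^3$ give $p^0$ probability $1/4$.*
- *The hub gives probability $1/3$ to the first element of each set $\{p^0,p^2\}$ and $\{c,p^1\}$.*
- *For each constraint with $e\ne e'$, the probability of $e$ on its support $\{e,e'\}$ is a weight for that constraint.*

*Proof.* (a) Since $|\lambda|<1$, the deterministic cycle forces $f=0$ on the hub. The deterministic transitions in item 1 give $f(p^j)=\lambda^jF(p)$. If $F$ were identically zero, the hub sets $\{c,p^1\}$ would give $f(c)=0$, and $f$ would be constant.

So some $F(p)\ne0$. The hub set $\{p^0,p^2\}$ gives $\theta+(1-\theta)\lambda^2=0$ for some $\theta\in(0,1)$. Hence $\lambda^2<0$. At a constraint state, action $0$ gives $\lambda f(c)=F(p)$, and action $1$ then gives the constraint. The remaining hub sets give the constraints with left side $0$.

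(b) The equations $P_af=\lambda f$ hold at all deterministic pairs. At $p^3$ they read $\theta=\lambda^4$. For the first two kinds of hub set they read $\theta+(1-\theta)\lambda^2=0$. The other equations are the constraints themselves. ∎

#### C.3. Arithmetic in the plane

Given an arithmetic system, we build a planar system $\Sigma$. Let $\mathsf0$ be an extra symbol with value $0$.

**Numbers.** Create a point $b_{\mathsf0}$. For each variable $v$, create a point $b_v$ with the constraint $b_v\in(b_{\mathsf0},0)$.

**Scale.** Create points $g,g'$ with

$$g=\lambda^2b_{\mathsf0},\qquad b_{\mathsf1}=\lambda^2g,\qquad g'=\lambda^2b_{\mathsf1},\qquad b_{\mathsf5}=\lambda^2g'.$$

**Crossings.** Let $w,v$ be variables, and let $u$ be a variable or $\mathsf0$. A *crossing of type* $(w,u,v)$ is a new point $q$ with

$$q\in(b_w,\lambda b_{\mathsf0}),\qquad q\in(b_u,\lambda b_v).$$

**Equations.** For each equation create two crossings $q,q'$ of the types below, and add the constraint $0\in(q,\lambda^2q')$.

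| Equation | Type of $q$ | Type of $q'$ |
|---|---|---|
| $u+v=w$ | $(w,u,v)$ | $(\mathsf1,\mathsf0,\mathsf1)$ |
| $uv=w$ | $(w,\mathsf0,v)$ | $(u,\mathsf0,\mathsf1)$ |

**Lemma 3.** *Up to multiplying $F$ by a nonzero complex number, the realizations of $\Sigma$ are exactly the following. Choose $\lambda=\pm i/\sqrt2$ and a solution of the arithmetic system. Put $\ell_v=1+3v$, so that $\ell_{\mathsf0}=1$, and set*

$$F(b_v)=\frac1{\ell_v},\qquad F(g)=-\frac12,\qquad F(g')=-\frac18,\qquad F(q)=\frac{1+\mu\lambda}{\ell_w+\mu},\tag{7}$$

*where $\mu=(w-u)/v$ for a crossing $q$ of type $(w,u,v)$.*

*Proof.* Take a realization. If $F(b_{\mathsf0})=0$, then all number points, scale points and crossings are zero, which is excluded. So we may normalize $F(b_{\mathsf0})=1$. Then $F(b_v)\in(0,1)$ for each variable $v$.

Let $K=\lambda^{-4}>1$. Put $\ell_v=1/F(b_v)$, and give each variable $v$ the positive value $(\ell_v-1)/(K-1)$. The scale constraints give $\ell_{\mathsf1}=K$ and $\ell_{\mathsf5}=K^2$. Thus $\mathsf1$ has value $1$ and $\mathsf5$ has value $K+1$.

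The numbers $1,\lambda$ form a real basis of $\mathbb C$. Write a crossing of type $(w,u,v)$ as $F(q)=\alpha+\beta\lambda$. Its two constraints say exactly that

$$\alpha,\beta>0,\qquad \ell_w\alpha+\beta=1,\qquad \ell_u\alpha+\ell_v\beta=1.\tag{8}$$

Subtracting the two equations gives its slope:

$$\frac\beta\alpha=\frac{\ell_w-\ell_u}{\ell_v-1}=\frac{w-u}{v}.$$

Since $\lambda^2<0$, the constraint $0\in(q,\lambda^2q')$ says exactly that $q$ and $q'$ have the same slope. For the two rows of the table, this reads $(w-u)/v=1$ and $w/v=u$. So the values solve the arithmetic system.

In particular, $\mathsf5$ has value $5$. Hence $K=4$, $\lambda^2=-1/2$ and $\ell_v=1+3v$. Solving (8) gives (7).

Conversely, start from a solution and define $F$ by (7). The number and scale constraints hold. The two crossings of each equation have the same positive slope, namely $1$ or $u$. They satisfy (8), because $\ell_u+\mu\ell_v=\ell_w+\mu$. ∎

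#### C.4. The bijection

Apply Lemma 1, build $\Sigma$, and let $G=G(\Sigma)$. In (7) no point is zero. In every constraint with $e\ne e'$, the two endpoints have different positions, so the weight is unique. With $Z_q=\ell_w+\mu$, the weights are as follows.

| Constraint | Weight of first endpoint | Weight of second endpoint |
|---|---|---|
| $b_v\in(b_{\mathsf0},0)$ | $1/\ell_v$ | $1-1/\ell_v$ |
| $q\in(b_w,\lambda b_{\mathsf0})$ | $\ell_w/Z_q$ | $\mu/Z_q$ |
| $q\in(b_u,\lambda b_v)$ | $\ell_u/Z_q$ | $\mu\ell_v/Z_q$ |
| $0\in(q,\lambda^2q')$ | $Z_q/(Z_q+2Z_{q'})$ | $2Z_{q'}/(Z_q+2Z_{q'})$ |

They depend on neither the scaling of $F$ nor the sign of $\lambda$. Together with the constants in Lemma 2(b), they define one kernel for each solution. This is the map $\Phi$. Its entries are rational functions whose denominators are positive on the solution set.

By Lemmas 2 and 3, a kernel has a hidden mode exactly when it lies in the image of $\Phi$. By Proposition 1, this image is $\mathcal B(G)$. If $\theta_v$ is the first weight in the first row, then $v=(1/\theta_v-1)/3$. This gives the rational inverse.

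Finally, every kernel in $\mathcal B(G)$ has $P(p^0|p^3,0)=1/4$, so $\mathcal B(G)$ has measure zero. ∎

### D. Proof of Corollary 1

The graph of Theorem 3 is certifying exactly when $W$ is empty. This proves $\forall\mathbb R$-hardness.

A 3-CNF formula with $L$ variables and clauses in total becomes a polynomial system of size $O(L)$: use $y(1-y)=0$ for each variable and one cubic equation for each clause. The resulting graph has $|E|=O(L)$. The Exponential Time Hypothesis excludes time $2^{o(L)}$ for such formulas (Impagliazzo et al., 2001).

For the upper bounds, $G$ is not certifying exactly when there are $P\in\mathcal K(G)$, $\lambda$ and $f$ with

$$P_af=\lambda f\ \text{ for all }a,\qquad \sum_x|f(x)-f(x_0)|^2=1.$$

Separate real and imaginary parts, replace each condition $\theta>0$ by $\theta y^2=1$ with a new unknown $y$, and add the squares of all equations. The result is one equation of degree at most six in $O(|E|)$ real unknowns. This proves membership in $\forall\mathbb R$.

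Solvability of one equation of degree $d\ge2$ in $\nu$ unknowns is decidable in time $d^{O(\nu)}$ times a polynomial in the coefficient length (Renegar, 1992). This gives the running time. ∎

### E. Proof of Theorem 4

**Equivalence.** Apply Theorem 3 to a single equation. The equation has a rational solution exactly when $\mathcal B(G)$ contains a rational kernel.

Conversely, a rational kernel is exceptional exactly when the linear equations in condition 4 of Proposition 1 have a nonconstant rational solution $h$. These equations are polynomial in $(P,h)$. Over $\mathbb Q$, the four-square theorem expresses $\theta>0$ as $\theta(y_1^2+\dots+y_4^2)=1$. Nonconstancy is expressed by $y\sum_x(h(x)-h(x_0))^2=1$. Adding the squares of all equations, including the row-sum equations, gives one polynomial.

**Bounded randomness.** Let $\mathcal H$ be a recursively enumerable, undecidable set of positive integers, and put

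$$\mathcal H'=\{(4^N-1)/3:N\in\mathcal H\}.$$

By the Davis–Putnam–Robinson–Matiyasevich theorem, $\mathcal H'$ is a projection of the integer zero set of an integer polynomial (Matiyasevich, 1993). By Fact 1, the requirement that each unknown be an integer can be written with polynomial equations in further rational unknowns. So there is a fixed integer polynomial $\psi$ such that, for $y\in\mathbb Q$,

$$y\in\mathcal H'\iff\psi(y,u)=0\ \text{ for some rational vector }u.$$

Apply Appendix C to the system $\psi=0,\ y>0$. This gives one fixed graph $G$. By Lemma 1, some arithmetic variable $v$ has the value $y$.

To form $G_N$, redirect action $1$ at the state $b_{\mathsf0}^0$ into a corridor of $4N-1$ new states. Both actions advance deterministically along the corridor, and its last state leads to $b_v^0$. Action $0$ at $b_{\mathsf0}^0$ is unchanged, so $G_N$ is primitive. Its stochastic pairs are those of $G$, and we identify $\mathcal K(G_N)$ with $\mathcal K(G)$.

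In $G$, the redirected action imposed the same equation as action $0$. Hence the hidden modes on $G_N$ are exactly the extensions of those hidden modes on $G$ that satisfy

$$F(b_v)=\lambda^{4N}F(b_{\mathsf0}).$$

The extension gives the $j$th corridor state the value $\lambda^jF(b_{\mathsf0})$. By (7), the displayed condition says $1+3y=4^N$. So $G_N$ has a rational exceptional kernel exactly when $N\in\mathcal H$. ∎

### F. Proof of Theorem 5

#### F.1. Lower bound

**The graph.** Take the arithmetic system with the equations for $\mathsf2,\mathsf4,\mathsf5$, the equations $\mathsf1+\mathsf2=\mathsf3$ and $\mathsf2\cdot y_0=\mathsf3$, and, for $0\le j<m$,

$$y_jy_j=s_j,\qquad y_j+y_j=d_j,\qquad s_j+\mathsf2=w_j,\qquad y_{j+1}+d_j=w_j.$$

These say $y_0=3/2$ and $y_{j+1}-1=(y_j-1)^2$. The unique solution has $y_m=1+\varepsilon$, where $\varepsilon=2^{-2^m}$. All its values lie in $[1,5]$.

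Build the planar system of C.3 and add the constraint $b_{y_m}=b_{\mathsf1}$. Let $G$ be the resulting graph, and let $c^*$ be the state of the added constraint. The graph has $O(m)$ states. By Lemmas 2(a) and 3, a hidden mode would give a solution with $y_m=1$. So $G$ is certifying.

**The kernel.** Use the probabilities of Lemma 2(b) and C.4 at the unique solution. On the new hub set, give $c^*$ probability $1/3$. All entries are rational. We have $\ell_v\in[4,16]$ for each variable, $\mu\in[1,2]$ and $Z_q\in[5,18]$. The table in C.4 then shows that all nonzero probabilities are at least $1/18$.

**The rewards.** Let $\lambda=i/\sqrt2$, and define $f$ by (6) and (7). Then $P_af=\lambda f$ holds at every pair except $(c^*,1)$, where the error is $\frac14-\frac1{4+3\varepsilon}\le\varepsilon$.

Every point other than $b_{\mathsf0}$ has $|F(p)|\le1/\sqrt2$, and $b_{\mathsf0}$ is not the left side of any constraint. So $\|f\|\le1$. Since $f(b_{\mathsf0}^0)=1$ and $f(z_0)=0$, the rewards $r=0$ and $\hat r(x,a)=\operatorname{Re}f(x)$ are separated.

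**The divergence.** Define $c_t$ and $H_t$ by (2). Then $|c_t|\le(1-|\lambda|)^{-1}<4$, and

$$\gamma^t\hat r(\cdot,a)+P_aH_{t+1}-H_t=\operatorname{Re}\big(c_{t+1}(P_af-\lambda f)\big).$$

The right side is at most $4\varepsilon$ in absolute value, and it vanishes at $t=T$. Taking expectations and summing over $t$ gives, for every policy $\pi'$,

$$|J(\pi';\hat r)-J(\pi';0)-H_0(x_0)|\le4T\varepsilon.$$

Let $\pi$ and $\hat\pi$ be optimal for $0$ and $\hat r$. Telescoping (1) gives

$$\mathrm{KL}(p_0\|p_{\hat r})=J(\hat\pi;\hat r)-J(\pi;\hat r).$$

Since $J(\hat\pi;0)\le J(\pi;0)$, this divergence is at most $8T\varepsilon$. By Pinsker's inequality, the two laws of $N$ trajectories have total variation distance at most $\sqrt{4NT\varepsilon}$. A test with both errors at most $1/3$ needs distance at least $1/3$. So $N\ge1/(36T\varepsilon)$. ∎

#### F.2. Upper bound

We use the following theorem of Jeronimo et al. (2013). Let a compact subset of $\mathbb R^\nu$, $\nu\ge2$, be defined by $s$ polynomial equations and weak inequalities. Suppose these polynomials and a polynomial $\Psi$ have degree at most an even number $d$, and integer coefficients bounded in absolute value by $\Lambda\ge2\nu+2s$. If the minimum of $\Psi$ on the set is positive, it is at least

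$$\big(2^{4-\nu/2}\Lambda d^\nu\big)^{-\nu2^\nu d^\nu}.$$

Put $C=P_1-P_0$ and $|g|_*=\max_x|g(x)-g(x_0)|$.

**Step 1: distance from a hidden mode.** Consider the tuples $(P,\lambda,\kappa,g)$ in which $P\in\mathcal K(G)$ has nonzero entries at least $1/18$, the complex numbers $\lambda,\kappa$ have modulus at most $1$, and $g\in\mathbb C^{\mathcal X}$ has $g(x_0)=0$ and $\|g\|_2=1$. They form a compact set in $O(n)$ real variables. On this set the quartic

$$\Psi=\|Bg-\lambda g-\kappa\mathbf 1\|_2^2+\|Cg\|_2^2$$

is positive, because a zero would satisfy (3) and give a hidden mode. All coefficients are bounded by a polynomial in $n$, so $\Psi\ge2^{-2^{O(n)}}$.

Given any nonconstant $g$, subtract $g(x_0)$, rescale, and take $\kappa=(Bg)(x_0)$. This yields a number $1\le M\le2^{2^{O(n)}}$ such that

$$|g|_*\le M\big(|(B-\lambda I)g|_*+\|Cg\|\big)\qquad\text{for all }g\text{ and all }|\lambda|\le1.\tag{9}$$

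**Step 2: a quantitative rank condition.** For a function $h$, let $\eta(h)=\max_{j<n}\|CB^jh\|$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $B$, and put $g_0=h$ and $g_i=(B-\lambda_iI)g_{i-1}$. Then $g_n=0$, and $\|Cg_i\|\le2^i\eta(h)$ for $i<n$. Applying (9) $n$ times gives

$$|h|_*\le M'\eta(h),\qquad M'=n(2M)^n\le2^{2^{O(n)}}.\tag{10}$$

If $P$ is deterministic, the map $h\mapsto(CB^jh)_{j<n}$ has entries in $\{-1,0,1\}$ and is injective on $\{h:h(x_0)=0\}$. Cramer's rule then gives (10) with $M'=n!$.

**Step 3: trajectories.** Let $r,\hat r$ be separated, and let $\Delta$ be the total variation distance between $p_r$ and $p_{\hat r}$. By (1), $|Q_t|\le2(T+1)$. So every feasible trajectory has probability at least $\rho=2^{-O(T^2)}$ under both rewards.

The two log-probabilities of any feasible event therefore differ by at most $\Delta/\rho$. Hence, for $t\ge T_0$, the left side of (4) is at most $\xi=2\Delta/\rho$ in absolute value.

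Put $h=\delta(\cdot,0)$. Equation (4) at $t=T$ gives $\|\delta(\cdot,1)-h\|\le2\xi$. For $1\le i\le n$, iterating (4) with $a=0$ and comparing the two actions give, respectively,

$$\Big\|D_{T+1-i}-\sum_{j<i}B^jh\Big\|\le i\xi,\qquad\|CD_{T+1-i}\|\le4\xi.$$

So $\|C\sum_{j<i}B^jh\|\le(2n+4)\xi$, and taking differences gives $\eta(h)\le(4n+8)\xi$. By separation and (10),

$$1\le2|h|_*+4\xi\le\big(2M'(4n+8)+4\big)\xi.$$

Thus $\Delta^{-1}=O(nM'/\rho)$. Counting the occurrences of an event that attains the total variation distance distinguishes the two rewards with $O(\Delta^{-2})$ trajectories. With $T=n^2$, the two values of $M'$ give the two stated bounds. ∎
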